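# Innocent Bystanders: The Price of Clone-Robustness under Edge Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

A clone-robust graph weighting function distributes influence symmetrically over the vertices of a similarity graph, so that duplicating a vertex only affects weights within $k$ hops. Berriaud, Wangsutthitham and Wattenhofer showed that, for $k=1$, such a function cannot always respond to an edge deletion by expanding both endpoints by a common factor while the other vertices, the bystanders, contract. They left open the case $k\ge2$ and the case of a weaker endpoint condition. We settle both: for every $k$, the condition on bystanders is unsatisfiable on its own.

We then measure by how much it fails. The *bystander ratio* is the largest factor by which deleting a set of edges not incident to a vertex can raise its weight, over graphs with at most $n$ vertices. The best achievable ratio is $\Theta(n)$ for $k=1$ and is $\Omega(\sqrt n/\log n)$ for every $k$. For every even $k$ and each given $n$, we construct a function with ratio at most $4n^{1/2+1/k}$. If clones need only leave other connected components unaffected, a single function achieves $\sqrt n$ for all $n$. Finally, the weaker edge-sharing conditions become satisfiable once their rescaling factor may exceed one, but every clone-robust function satisfying them has a ratio that grows at least linearly.

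**Keywords:** Clone-Robustness, Graph Weighting Function, Edge-Sharing, Monotonicity, Lower Bounds

## 1 Introduction

You publish a post and leave it alone. Overnight, other authors revise theirs, borrowing arguments from one another. None of them moves closer to what you wrote, or further from it. By morning, your post has all but vanished from the feed. What did you do wrong?

A platform that discounts redundancy should not behave this way. Your competitors became more redundant and you did not, so your share should not fall. In a graph whose edges join similar posts, this is a monotonicity requirement: adding an edge should never hurt a third party. Equivalently, deleting an edge should never help one.

Berriaud, Wangsutthitham and Wattenhofer [1] include this requirement in their notion of *edge-sharing*. They prove that it conflicts with clone-robustness at locality radius $k=1$, when combined with conditions on the endpoints of the edge and on distant vertices. This leaves a designer several ways out: enlarge the radius, weaken the other conditions, or protect third parties only up to a constant factor. We show that none of these works, and we bound what can be achieved instead.

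**Contribution & Outline.** We first define the bystander ratio, which equals one exactly when third parties are fully protected (Section 3). We then prove that it grows polynomially for every clone-robust function (Section 4). This answers both questions on edge-sharing left open in [1] (Corollary 4.3). Section 5 gives three constructions, leading to the following bounds on the best ratio over graphs with at most $n$ vertices.

| Locality radius | Lower bound | Upper bound |
|---|---|---|
| $k=1$ | $(n-6)/54$ | $n$ |
| even $k\ge 2$ | $\sqrt n/(14\log_2 n)$ | $4n^{1/2+1/k}$, by a function depending on $n$ |
| $k=\infty$ (other components only) | $\sqrt n/(14\log_2 n)$ | $\sqrt n$ |

The optimal exponent is thus $1$ at radius one and tends to $1/2$ as the radius grows. Our first construction also satisfies the weaker edge-sharing conditions of [1], except that its rescaling factor may exceed one (Theorem 5.1). Among functions with this property, its linear growth is optimal at every radius (Theorem 5.2).

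## 2 Related Work

**Clone-Robust Weighting.** Independence of clones originates in voting theory [3]. Versions for approximate clones were introduced for preference aggregation [4] and for weighting points of a metric space [2]. The graph setting studied here is due to [1], where it serves to build weighting functions on arbitrary pseudo-metric spaces.

**Sharing under Edge Deletion.** The closest result is [1, Theorem 6.4], recalled in Section 3. Appendix D of that paper tests a weaker endpoint condition numerically, for $k=1$. The solver reports infeasibility on seven vertices, but feasibility at that size once the condition on distant vertices is dropped. The authors accordingly attribute the conflict to that condition. We show that on larger graphs the conflict needs neither it nor any endpoint condition. We know of no earlier quantitative bounds for this problem.

**Monotonicity in Networks.** The effect of a new edge on centrality has been studied axiomatically, mainly through the scores and ranks of its endpoints [5, 6]. Invariance under splitting a vertex into twins appears in [7], for graphs whose vertex weights are part of the input. Our constructions use four classical tools: the neighborhood-inclusion preorder [8], fractional clique covers [9], the Caro–Wei sum of inverse degrees [10, 11], and ball growing [12].

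## 3 Clone-Robustness and the Bystander Ratio

Graphs are finite, simple and nonempty. We write $N_G[v]$ for the closed neighborhood of $v$ and $d_G$ for the graph distance. Vertices with equal closed neighborhoods are *clones*, and $[v]_G$ is the class of clones of $v$. A *blow-up* of $G$ replaces each vertex by a nonempty clique and each edge by a complete bipartite graph. It arises from $G$ by repeatedly adding clones. Every graph is a blow-up of its *quotient*, which has one vertex per class.

**Definition 3.1 (Clone-Robustness [1]).** A graph weighting function $w$ assigns to each graph $G$ a probability distribution $w(G)$ on $V(G)$. For an integer $k\ge1$, it is **$k$-clone-robust** if it satisfies:

- **Symmetry**, i.e., $w$ is invariant under graph isomorphisms.
- **$k$-Locality**, i.e., adding a clone of $x$ leaves the weight of $z$ unchanged whenever $d_G(x,z)>k$.

We also allow $k=\infty$, reading "distance greater than $\infty$" as "in different components". This is the weakest requirement, since every $k$-clone-robust function is $\infty$-clone-robust. For any function on vertices, its value on a set means the sum over that set. The following observation extends [1, Lemma A.1].

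**Lemma 3.2.** *Let $w$ be $\infty$-clone-robust. Blowing up one component of a graph preserves the total weight of that component and the weight of every vertex outside it.*

*Proof.* Each added clone preserves all weights outside the component, and the weights sum to one. ∎

Edge-sharing [1, Definition 6.3 and Appendix D] asks that, for every graph $G$ and edge $e$, some factor $\eta=\eta_{G,e}\in(0,1]$ satisfy conditions from the following list.

- **(B)** $w(G-e)(z)\le\eta\, w(G)(z)$ for every $z\notin e$.
- **(F)** $w(G-e)(z)=\eta\, w(G)(z)$ for every $z$ at distance greater than $k$ from $e$ in $G$.
- **(E)** $w(G-e)(z)\ge\eta\, w(G)(z)$ for both $z\in e$.

Conditions (B) and (F) together are called *bystander contraction*, and (E) is *non-negative endpoint sharing*. Theorem 6.4 of [1] excludes bystander contraction for $k=1$ under a stronger form of (E), in which both endpoint weights are multiplied by a common factor at least one.

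We retain only one consequence of these conditions, namely that $w(G-e)(z)\le w(G)(z)$ for $z\notin e$, and measure how badly it fails.

**Definition 3.3 (Bystander Ratio).** We call $(H,G,z)$ a *bystander triple* if $H$ is a spanning subgraph of $G$ and $N_H[z]=N_G[z]$. The **bystander ratio** $\beta_w(n)$ is the least $\beta\ge1$ such that
$$w(H)(z)\le\beta\, w(G)(z)$$
for all bystander triples on at most $n$ vertices, or $\infty$ if there is none. A function $h$, not necessarily normalized, is *bystander-monotone* if $h(H)(z)\le h(G)(z)$ for all bystander triples.

The uniform distribution is symmetric and has ratio one. Any larger ratio is therefore a price paid for robustness to clones.

## 4 Impossibility of Protecting Bystanders

Both lower bounds use clone-robustness to force substantial weight onto a small set of vertices. They then add edges elsewhere until so many vertices have a claim to that weight that the claims cannot all be honored.

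### 4.1 Locality Radius One

**Theorem 4.1.** *Every $1$-clone-robust $w$ satisfies $\beta_w(6t+4)\ge(2t+1)/18$ for all integers $t\ge1$. In particular, $\beta_w(n)\ge(n-6)/54$ for all $n$.*

*Proof.* Take $K_{3,3}$ with sides $\{a_1,a_2,a_3\}$ and $\{b_1,b_2,b_3\}$. Let $H(m_1,m_2,m_3)$ be the blow-up in which $a_i$ becomes a clique $A_i$ of size $m_i$. Distinct cliques $A_i$ are at distance two, so by $1$-locality the weight of $A_i$ depends only on $m_i$. By symmetry, it equals $1/6$ in $H(1,1,1)$ and is at most $1/3$ in $H(3t,3t,3t)$. In $H:=H(3t,3t,1)$, the three symmetric vertices $b_i$ share the remaining weight, so
$$w(H)(b_1)\ge\frac13\Big(1-\frac13-\frac13-\frac16\Big)=\frac1{18}.$$

The complement of $H$ contains the path $b_2b_1b_3$ and all pairs between $A_1$ and $A_2$. Partition $A_1\cup A_2$ into $2t$ three-vertex paths of the complement, with $t$ centered in $A_1$ and $t$ centered in $A_2$. Let $G$ be the graph on $V(H)$ whose non-edges are exactly the edges of these $2t+1$ paths.

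Then $(H,G,b_1)$ is a bystander triple on $6t+4$ vertices. The centers of the paths are symmetric in $G$, so $w(G)(b_1)\le1/(2t+1)$. This proves the first claim. The second follows with $t=\lfloor(n-4)/6\rfloor$ for $n\ge10$, and is trivial otherwise. ∎

### 4.2 Arbitrary Locality Radius

This argument fails for $k\ge2$, since locality then says nothing about a graph of diameter two. Our main lower bound uses only symmetry and Lemma 3.2.

**Theorem 4.2.** *For every $k\in\{1,2,\dots,\infty\}$, every $k$-clone-robust $w$ and every $n\ge2$,*
$$\beta_w(n)\ge\frac{\sqrt n}{14\log_2 n}.$$

The proof, given in Appendix A, builds a connected graph $R$ on $O(s\log s)$ vertices as a blow-up of a skeleton $S$. Next to any other blow-up of $S$, however large, $R$ receives weight $1/2$, always distributed in the same way.

We split $R$ into $O(\log s)$ cells. For each cell, we build a graph on $O(s^2)$ vertices containing $s$ copies of it. Each vertex of each copy can be returned to its position in $R$ by deleting edges not incident to it, while everything outside $R$ forms a blow-up of $S$. Each cell therefore has weight at most $\beta/s$, which forces $\beta=\Omega(s/\log s)$.

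**Corollary 4.3.** *For every $k\in\{1,2,\dots,\infty\}$ and every $k$-clone-robust $w$, there are a graph $G$, an edge $e$ and a vertex $z\notin e$ with $w(G-e)(z)>w(G)(z)$. Hence (B) cannot always hold with $\eta\le1$, even if (E) and (F) are dropped.*

*Proof.* By Theorem 4.2, some bystander triple has $w(H)(z)>w(G)(z)$. Delete the edges of $E(G)\setminus E(H)$ one at a time. One of these deletions raises the weight of $z$. ∎

For $k=1$, taking $t=9$ in Theorem 4.1 gives a contradiction that involves only graphs on at most $84$ vertices. We do not recover the size seven found numerically in [1] for (B), (F) and (E) together.

## 5 Constructing Weighting Functions with Small Bystander Ratio

Each construction below stays within a controlled factor of a bystander-monotone function that is not normalized.

### 5.1 Edge-Sharing with an Unrestricted Factor

Call $v$ *minimal* if no vertex $u$ satisfies $N_G[u]\subsetneq N_G[v]$. Minimality depends only on the class of $v$ and is unaffected by adding clones. Let $m(G)\ge1$ be the number of minimal classes, and define
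$$\mu(G)(v):=\frac{\mathbb 1[v\text{ is minimal}]}{|[v]_G|},\qquad w^{\min}(G)(v):=\frac{\mu(G)(v)}{m(G)}.$$
This is the class-uniform function of [1, Example 4.2], restricted to minimal classes.

**Theorem 5.1.** *The function $w^{\min}$ is $1$-clone-robust. It satisfies (B), (F) and (E) for $k=1$ with $\eta_{G,e}=m(G)/m(G-e)$, which may exceed one. Moreover, $\mu$ is bystander-monotone and $\beta_{w^{\min}}(n)\le n$.*

Thus Theorem 4.1 is tight up to a constant, and the restriction $\eta\le1$ cannot be removed from Corollary 4.3. One might hope to keep the conditions of Theorem 5.1 and reduce the ratio by enlarging the radius. This is impossible.

**Theorem 5.2.** *Let $w$ be $k$-clone-robust for some $k\in\{1,2,\dots,\infty\}$. Suppose that for every graph and edge, (B) and (F) hold with some $\eta>0$. Then there is a constant $c_w>0$ such that $\beta_w(n)\ge c_w n$ for all $n$.*

Both theorems are proved in Appendix A.

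### 5.2 Approaching the Square-Root Bound

A sublinear ratio requires giving up these exact conditions. Write $\delta(v):=|N_G[v]|$ and $\sigma(U):=\sum_{v\in U}1/\delta(v)$. A *fractional clique partition* assigns weights $x_K\ge0$ to the nonempty cliques of $G$, with $\sum_{K\ni v}x_K=1$ for every vertex $v$. Let $\theta(G)$ be the minimum of $\sum_Kx_K$.

**Lemma 5.3.**

1. *$\theta$ is additive over components and does not increase when edges are added.*
2. *Every clique $K$ has $\sigma(K)\le1$, and $\sigma(V(G))\le\theta(G)\le|V(G)|$.*
3. *$\theta$ is invariant under blow-ups. In an optimal partition, every clique of positive weight contains a minimal vertex.*

These elementary facts are proved in Appendix B. For $k=\infty$, they yield a closed formula. Let $\Psi(G):=\sum_C\sqrt{\theta(C)}$, summed over the components of $G$. For $v$ in a component $C$, define the **square-root weighting function**
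$$w^{\mathrm{SR}}(G)(v):=\frac{\sqrt{\theta(C)}}{\Psi(G)}\cdot\frac{\delta(v)^{-1/2}}{\sum_{u\in C}\delta(u)^{-1/2}}.$$

**Theorem 5.4.** *The function $w^{\mathrm{SR}}$ is $\infty$-clone-robust, and $\beta_{w^{\mathrm{SR}}}(n)\le\sqrt n$ for all $n$.*

*Proof.* Symmetry is clear. Adding a clone changes no value $\theta(C)$ and no degree in another component, which gives $\infty$-locality. If $G$ has at most $n$ vertices, then Lemma 5.3, the bound $\delta(u)\le|C|$ and Cauchy–Schwarz give
$$\sqrt{\theta(C)}\le\sqrt{|C|}\le\sum_{u\in C}\delta(u)^{-1/2}\le\sqrt{|C|\,\sigma(C)}\le\sqrt{n\,\theta(C)}.$$
Hence $h/\sqrt n\le w^{\mathrm{SR}}\le h$, where $h(G)(v):=1/\big(\Psi(G)\sqrt{\delta(v)}\big)$.

If deleting edges splits a component $C$ into $C_1,\dots,C_j$, then $\theta(C)\le\sum_i\theta(C_i)$, so $\sqrt{\theta(C)}\le\sum_i\sqrt{\theta(C_i)}$. Deleting edges therefore never decreases $\Psi$, and $h$ is bystander-monotone. For a bystander triple, we obtain
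$$w^{\mathrm{SR}}(H)(z)\le h(H)(z)\le h(G)(z)\le\sqrt n\,w^{\mathrm{SR}}(G)(z).\qquad∎$$

For finite $k$, weight can no longer be spread over a whole component. We instead give a budget to each clique of an optimal partition and spend it nearby.

**Theorem 5.5.** *For every even $k\ge2$ and every $n\ge1$, there is a $k$-clone-robust function $w$, defined on all graphs but depending on $n$, with $\beta_w(n)\le4n^{1/2+1/k}$.*

The proof is in Appendix A. For even $k\ge\log_2n$, the bound is at most $8\sqrt n$, which matches Theorem 4.2 up to a logarithmic factor.

## 6 Discussion

**Summary of results.** Clone-robustness is incompatible with protecting bystanders, whatever is required of endpoints and distant vertices. The unavoidable loss is linear at radius one, and of order $\sqrt n$, up to a logarithm, at logarithmic or larger radius.

**Consequences for News Feeds.** The metric weighting functions of [1, Theorem 4.3] average $w$ over threshold graphs. Suppose that distances among other posts shrink while all distances from $z$ stay fixed. The old and new threshold graphs then form bystander triples with $z$. In a feed of $n$ posts, $z$ therefore keeps at least a fraction $1/\beta_w(n)$ of its weight. Our lower bounds concern graph weighting functions and simultaneous changes to many edges. They do not assert a polynomial loss for a single edge, or for every metric weighting function.

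**Future Work.** The exact exponent for each fixed $k\ge2$ remains open, as does the need for the logarithm in Theorem 4.2. We also do not know whether the dependence on $n$ in Theorem 5.5 can be removed. Finally, $w^{\min}$ is computable in polynomial time, but we make no such claim for the constructions based on $\theta$.

## A Proofs of the Main Theorems

We begin with the general lower bound.

**Theorem 4.2 (restated).** *Every $\infty$-clone-robust $w$ satisfies $\beta_w(n)\ge\sqrt n/(14\log_2n)$ for $n\ge2$.*

*Proof.* For $n<4096$, the bound is less than one. Otherwise, let $\ell\ge5$ be the largest integer with $4^{\ell+1}\le n$, and put $s:=2^\ell$, so that $4s^2\le n<16s^2$. We may assume that $\beta:=\beta_w(n)$ is finite. For a binary string $v$, write $v|j$ for its prefix of length $j$.

**Step 1: The graphs $S$ and $R$.** The skeleton $S$ has three kinds of vertices.

- The *leaves* form an independent set $I:=\{0,1\}^\ell$.
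- There is a *hub* $h_u$ for each binary string $u$ of length $1,\dots,\ell$. It is adjacent to the leaves with prefix $u$, and to the other hubs whose strings have the same length.
- A vertex $y$ is adjacent to all leaves, and a vertex $d$ is adjacent to all other vertices.

There are no other edges. Thus $S$ is connected, it has $2s$ vertices outside $I$, and each leaf has $\ell+2$ neighbors.

Let $R$ be the blow-up of $S$ that keeps the leaves as single vertices and replaces $h_u$, $y$ and $d$ by cliques $X_u$, $Y$ and $D$, with
$$|X_u|=2^{\ell-|u|},\qquad|Y|=\tfrac32\ell s-s+1,\qquad|D|=(\ell+2)s.$$
Each *level* $X^j:=\bigcup_{|u|=j}X_u$ is a clique of size $s$, and $|V(R)|=(\frac72\ell+2)s+1$.

Both components of the disjoint union $S\sqcup S$ have weight $1/2$ by symmetry. By Lemma 3.2, there is therefore a function $p$ on $V(R)$ such that
$$p(V(R))=\tfrac12,\qquad w(R\sqcup S')(v)=p(v)\tag{1}$$
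for every $v\in V(R)$ and every blow-up $S'$ of $S$.

**Step 2: Cells and hosts.** Partition $V(R)$ into *cells* of size at most $s$: the set $I$, the $\ell$ levels, $\ell+2$ parts of $D$, and $\lfloor3\ell/2\rfloor$ parts of $Y$. There are at most $\frac72\ell+3$ cells.

A *host* for a cell $Z$ is a graph $P$ on at most $(\frac72\ell+3)s$ vertices, together with a clique $K=\{z_v:v\in Z\}$ of size $|Z|$, such that:

- **(H1)** At least $L:=(\ell+2)(s-1)$ vertices outside $K$ are adjacent to all of $K$.
- **(H2)** For each $v\in Z$, some injection $\varphi_v:V(R)\to V(P)$ maps edges to edges, $v$ to $z_v$, and $N_R[v]$ onto $N_P[z_v]$.

Every cell $Z\ne I$ is a clique, and $P=R$ is a host with $K=Z$ and $\varphi_v$ the identity. Indeed, (H1) is witnessed by $D$ if $Z\not\subseteq D$, and by $(D\setminus Z)\cup I$ otherwise.

**Step 3: A host for the leaves.** Let $K=\{z_x:x\in\{0,1\}^\ell\}$ be a clique. The remaining vertices of $P$ form a second clique, made of the following disjoint sets.

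- For each string $u$ of length $0,\dots,\ell-1$, a set $A_u$ of size $2^{\ell-|u|-1}$. It is joined to $z_x$ exactly when $u$ is *not* a prefix of $x$.
- For each $1\le j\le\ell$ and $b\in\{0,1\}$, a set $B_{j,b}$ of size $s$. It is joined to $z_x$ exactly when $x_j=b$.
- A set $D'$ of size $(\ell+2)s$, joined to all of $K$.

The sets $A_u$ have total size $\ell s/2$, so $|V(P)|=(\frac72\ell+3)s$. The set $D'$ gives (H1). For (H2), fix $v\in I$ and define $\varphi_v$ as follows.

1. Map $v$ to $z_v$, and map $D$ bijectively onto $D'$.
2. For $1\le j\le\ell$, map $X_{v|j}$ bijectively onto the vertices $z_x$ such that $x$ first differs from $v$ in position $j$. Both sets have size $2^{\ell-j}$.
3. For $1\le j\le\ell$, map $X^j\setminus X_{v|j}$ injectively into $B_{j,1-v_j}$.
4. For $0\le j<\ell$, map the $2^{\ell-j-1}$ leaves whose longest common prefix with $v$ has length $j$ bijectively onto $A_{v|j}$.
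5. Map $Y$ bijectively onto the neighbors of $z_v$ in the sets $A_u$ and $B_{j,b}$. There are $\ell s/2-(s-1)+\ell s=|Y|$ of them.

Items 1, 2 and 5 map $N_R[v]$ bijectively onto $N_P[z_v]$. Items 3 and 4 use pairwise disjoint sets of non-neighbors of $z_v$. Hence $\varphi_v$ is injective and preserves the edges at $v$.

Since $K$ and $V(P)\setminus K$ are cliques, it remains to check the edges from a vertex of $X_{v|j}$ to a vertex mapped outside $K$. Let $z_x$ be the image of the former, so that $x_j=1-v_j$. The latter is of one of three kinds.

- If it lies in $D$, its image lies in $D'$, which is joined to $z_x$.
- If it lies in $X^j\setminus X_{v|j}$, its image lies in $B_{j,1-v_j}$, which is joined to $z_x$.
- If it is a leaf other than $v$ with prefix $v|j$, its image lies in $A_{v|i}$ for some $i\ge j$. This set is joined to $z_x$, because $v|i$ is not a prefix of $x$.

Thus every cell has a host.

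**Step 4: Replicating a cell.** Fix a cell $Z$ with host $(P,K)$. Let $W$ be a set of exactly $L$ vertices as in (H1), and put $Q_*:=V(P)\setminus(K\cup W)$.

We build a graph $G$ as follows. For each $i\in I$, take a copy $K_i=\{z_v^i:v\in Z\}$ of the clique $K$, and a fresh copy $Q_i$ of the vertex set $(V(S)\setminus I)\cup\{i\}$. Then add these edges:

- Make $Q:=Q_*\cup\bigcup_{i\in I}Q_i$ a clique.
- Join each $z_v^i$ to the vertices of $Q_*$ that are adjacent to $z_v$ in $P$.
- For all distinct $i,j\in I$, join all of $K_j$ to the copies in $Q_i$ of the $\ell+2$ neighbors of the leaf $j$ in $S$.

Since $\ell\ge5$,
$$|V(G)|\le s^2+(\tfrac72\ell+3)s+s(2s+1)\le4s^2\le n.$$

Fix $i\in I$ and $v\in Z$. The neighbors of $K_i$ in $\bigcup_jQ_j$ form a set $W_i$ of size $(\ell+2)(s-1)=L$. This set is completely joined to $K_i$ and disjoint from $Q_i$. Identifying $K$ with $K_i$ and $W$ with $W_i$ therefore embeds $P$ as a subgraph of $G$ that contains every edge at $z_v^i$.

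Composing this embedding with $\varphi_v$ gives a subgraph $R'\cong R$ of $G$ in which $z_v^i$ plays the role of $v$ and keeps all its edges. In particular, $R'$ contains $K_i$. It is disjoint from $Q_i$ and from every $K_j$ with $j\ne i$.

The vertices outside $R'$ are thus those of $Q_i$, those of the cliques $K_j$ with $j\ne i$, and a leftover set $F\subseteq Q\setminus Q_i$. Arrange them into a blow-up $S'$ of $S$:

- each leaf $j\ne i$ is represented by $K_j$;
- the leaf $i$ is represented by its copy in $Q_i$ together with $F$;
- every other vertex of $S$ is represented by its copy in $Q_i$.

Every edge of $S'$ lies inside $Q$, lies inside some $K_j$, or joins $K_j$ to the copy in $Q_i$ of a neighbor of $j$. All these edges belong to $G$. Hence $(R'\sqcup S',G,z_v^i)$ is a bystander triple, and (1) gives $p(v)\le\beta\,w(G)(z_v^i)$.

The vertices $z_v^i$ are distinct, so summing over $i\in I$ and $v\in Z$ yields
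$$s\,p(Z)\le\beta.\tag{2}$$

**Step 5: Conclusion.** Summing (2) over all cells gives $s/2\le(\frac72\ell+3)\beta$, that is, $\beta\ge s/(7\ell+6)$. Finally, $s>\sqrt n/4$ and $7\ell+6<7(\ell+1)\le\frac72\log_2n$. ∎

We next prove the two results on edge-sharing with an unrestricted factor.

**Theorem 5.1 (restated).** *The function $w^{\min}$ is $1$-clone-robust and satisfies (B), (F) and (E) for $k=1$ with $\eta=m(G)/m(G-e)$. Moreover, $\mu$ is bystander-monotone and $\beta_{w^{\min}}(n)\le n$.*

*Proof.* With this choice of $\eta$, each of the three conditions is a direct comparison of $\mu(G-e)(z)$ with $\mu(G)(z)$.

- **Clone-robustness.** Symmetry is clear. Adding a clone of $x$ preserves $m$, minimality, and the size of every class except that of $x$.

- **Monotonicity and (B).** Let $(H,G,z)$ be a bystander triple. We may assume that $z$ is minimal in $H$, since otherwise $\mu(H)(z)=0$. If $N_G[u]\subseteq N_G[z]$, then
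$$N_H[u]\subseteq N_G[u]\subseteq N_G[z]=N_H[z],$$
and minimality in $H$ forces equality throughout. So $z$ is minimal in $G$ and $[z]_G\subseteq[z]_H$. This gives $\mu(H)(z)\le\mu(G)(z)$.

- **Condition (F).** The value $\mu(G)(z)$ is determined by the closed neighborhoods of the vertices in $N_G[z]$. If $N_G[z]$ contains no endpoint of $e$, deleting $e$ changes none of them.

- **Condition (E).** Let $e=\{x,y\}$. We may assume that $x$ is minimal in $G$. Suppose that some $u\ne x$ has $N_{G-e}[u]\subseteq N_{G-e}[x]=N_G[x]\setminus\{y\}$. Then $u\ne y$, so $N_G[u]=N_{G-e}[u]\subsetneq N_G[x]$, a contradiction. Hence $\mu(G-e)(x)=1\ge\mu(G)(x)$.

- **Ratio.** On graphs with at most $n$ vertices, $\mu/n\le w^{\min}\le\mu$, and $\mu$ is bystander-monotone. ∎

**Theorem 5.2 (restated).** *If a $k$-clone-robust $w$ always satisfies (B) and (F) with some $\eta>0$, then $\beta_w(n)\ge c_wn$ for some $c_w>0$ and all $n$.*

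*Proof.* Let $G^\circ$ denote $G$ with an added isolated vertex $o$. By (F), deleting all edges multiplies the weight of $o$ by a positive factor. The resulting distribution is uniform, so $w(G^\circ)(o)>0$. Define
$$u(G)(v):=\frac{w(G^\circ)(v)}{w(G^\circ)(o)},\qquad T(G):=u(G)(V(G))=\frac1{w(G^\circ)(o)}-1.$$
The function $u$ is symmetric, and it is bystander-monotone by (B) and (F). By Lemma 3.2, $T$ is invariant under blow-ups, and each component of a disjoint union of cliques has $u$-weight one. Taking $o$ as the bystander, every spanning subgraph $H$ of $G$ gives
$$\beta_w(|V(G)|+1)\ge\frac{1+T(G)}{1+T(H)}.\tag{3}$$

Let $M_s$ be the complement of a perfect matching on $2s$ vertices, and put $\lambda:=\inf_{s\ge2}T(M_s)/s$.

**Case $\lambda>0$.** Two disjoint cliques span $M_s$, so (3) gives $\beta_w(2s+1)\ge\lambda s/3$ for all $s\ge2$.

**Case $\lambda=0$.** Fix $a,s\ge2$. Let $G$ be the complement of $s$ disjoint stars, each with one center and $a-1$ leaves. It is a blow-up of $M_s$ and its centers are symmetric, so a center $z$ has $u(G)(z)\le T(M_s)/s$.

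Let $J$ be the vertex set of the star of $z$, let $X$ be the set of other centers, and let $Y$ be the set of other leaves. Let $H$ consist of the cliques $X$ and $Y$ and all edges between $J$ and $X\cup Y$. Then $H$ is a blow-up of $K_{2,a}$, and $(H,G,z)$ is a bystander triple. The vertices of $J$ are symmetric in $H$, so
$$u(H)(J)\le a\,T(M_s)/s.$$

Turning $J$ into a clique changes no edge at $X\cup Y$ and makes $H$ a blow-up of the three-vertex path $P_3$. Thus $u(H)(X\cup Y)\le T(P_3)$. Adding the two bounds and taking the infimum over $s$ gives $T(K_{2,a})\le T(P_3)$ for every $a\ge2$.

On the other hand, joining the two vertices on the first side of $K_{2,a}$ gives a blow-up of $K_{1,a}$. Each leaf of $K_{1,a}$ has $u$-weight at least $1/2$, as deleting all edges not incident to it leaves it in a component $K_2$. Hence (3) gives
$$\beta_w(a+3)\ge\frac{1+a/2}{1+T(P_3)}.$$

In both cases the claim follows, since $\beta_w$ is non-decreasing and at least one. ∎

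Finally, we give the construction for a finite radius.

**Theorem 5.5 (restated).** *For every even $k\ge2$ and every $n\ge1$, some $k$-clone-robust $w$ has $\beta_w(n)\le4n^{1/2+1/k}$.*

*Proof.* Write $k=2r+2$, $\tau:=n^{1/2-1/k}$ and $\Lambda:=n^{1/2+1/k}$, so that $\Lambda=\tau n^{2/k}=n/\tau$. Let $N^i[K]$ be the set of vertices within distance $i$ of $K$. We omit $G$ from the notation.

**Construction.** Among the optimal fractional clique partitions of the quotient of $G$, take the unique one of least Euclidean norm, and lift it to $G$. By Lemma 5.3, the resulting partition $(x_K)$ is optimal for $G$. Each clique with $x_K>0$ is a union of classes and contains a minimal class, so $\mu(K)\ge1$.

For each such $K$, define the probability distributions
$$\rho_K(v):=\begin{cases}\dfrac{\mathbb 1[v\in N^r[K]]}{\delta(v)\,\sigma(N^r[K])}&\text{if }\theta\le\tau,\\[3mm]\dfrac{\mathbb 1[v\in K]\,\mu(v)}{\mu(K)}&\text{if }\theta>\tau,\end{cases}$$
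$$\pi_K(v):=\frac{\mathbb 1[v\in K]}{\delta(v)}+(1-\sigma(K))\,\rho_K(v).$$
The second is non-negative because $\sigma(K)\le1$. With $\varepsilon:=1/(2\max\{n,m\})$, set
$$w(v):=\varepsilon\,\mu(v)+(1-\varepsilon m)\sum_K\frac{x_K}{\theta}\,\pi_K(v).$$
This is a probability distribution, since $\mu$ sums to $m$ and $\varepsilon m\le1/2$.

**Clone-robustness.** The partition is uniquely determined by the quotient, so $w$ is symmetric. Adding a clone of $y$ preserves the quotient, and with it $\theta$, $m$, $\varepsilon$ and the partition.

Let $d_G(y,z)>2r+2$. Then $\mu(z)$ is unchanged. If $z\notin N^r[K]$, then $\pi_K(z)=0$ before and after the addition. If $z\in N^r[K]$, then $y\notin N^{r+1}[K]$, because $K$ has diameter at most one. In that case the set $N^r[K]$, the degrees of its vertices and the values of $\mu$ on $K$ are all unchanged, and hence so is $\pi_K$. Thus $w$ is $k$-local.

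**A monotone lower estimate.** Define
$$g(v):=\frac{\mu(v)}n+\frac1{\theta\,\delta(v)}.$$
By Theorem 5.1 and Lemma 5.3, $g$ is bystander-monotone. From now on let $G$ have at most $n$ vertices, so that $\varepsilon=1/(2n)$. Keeping only the first term of each $\pi_K$ and using $\sum_{K\ni v}x_K=1$, we get $w\ge g/2$.

**An upper estimate.** Similarly, $w\le g+\rho$, where $\rho:=\sum_K(x_K/\theta)\rho_K$. We claim that $\rho\le\Lambda g$.

Suppose first that $\theta\le\tau$. For $0\le i\le r$, every $v\in N^i[K]$ has $\delta(v)\le|N^{i+1}[K]|$, so
$$\sigma(N^r[K])\ge\frac{|N^i[K]|}{|N^{i+1}[K]|}.$$
The product of these $r+1$ fractions is at least $1/n$. Hence $\sigma(N^r[K])\ge n^{-1/(r+1)}=n^{-2/k}$, and
$$\rho(v)\le\frac{n^{2/k}}{\delta(v)}\le\frac{\tau n^{2/k}}{\theta\,\delta(v)}\le\Lambda g(v).$$

If instead $\theta>\tau$, then $\mu(K)\ge1$ gives
$$\rho(v)\le\frac{\mu(v)}\theta\sum_{K\ni v}x_K\le\frac{\mu(v)}\tau\le\Lambda g(v).$$

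**Conclusion.** We have shown that $g/2\le w\le(1+\Lambda)g$ on graphs with at most $n$ vertices. Since $g$ is bystander-monotone, $\beta_w(n)\le2(1+\Lambda)\le4\Lambda$. ∎

## B Proof of the Lemma on Fractional Clique Partitions

*Proof of Lemma 5.3.*

- **Part 1.** Every clique lies in one component, and it remains a clique when edges are added.

- **Part 2.** Each $v\in K$ has $\delta(v)\ge|K|$, so $\sigma(K)\le1$. For an optimal partition, $\sigma(V(G))=\sum_Kx_K\sigma(K)\le\theta(G)$. The partition into singletons gives $\theta(G)\le|V(G)|$.

- **Part 3.** Let $U\subseteq V(G)$ admit a map $f:V(G)\to U$ that fixes $U$ pointwise and satisfies $N[f(v)]\subseteq N[v]$ for all $v$. If $K\subseteq U$ is a clique, then so is $f^{-1}(K)$. Indeed, for $v,v'\in f^{-1}(K)$ we have $f(v')\in N[f(v)]\subseteq N[v]$, and therefore $v\in N[f(v')]\subseteq N[v']$.

  Taking preimages of a partition of $G[U]$ shows that $\theta(G)\le\theta(G[U])$. Conversely, intersecting the cliques of an optimal partition $(x_K)$ of $G$ with $U$ gives
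$$\theta(G[U])\le\sum_{K\cap U\ne\emptyset}x_K\le\theta(G).$$
  Equality holds throughout, so $\theta(G[U])=\theta(G)$ and every clique of positive weight meets $U$. For invariance under blow-ups, let $U$ contain one vertex from each substituted clique. For the last claim, let $U$ be the set of minimal vertices. ∎
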